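# Multi-channel particulate transport with blockage: the critical range of flux sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the channel bundle of Barré, Page, Talbot and Viot, the flux turned away by a blocked channel is shared equally by all open channels. We ask how far this flux must be spread for the bundle to keep flowing. We place the $N_c$ channels on a $d$-dimensional torus and let a particle that meets a blockage perform an instantaneous random walk, with step weights $r^{-s}$, until it finds an open channel. Equal sharing is the case $s=0$. Each channel has threshold $N\ge2$, exit rate $\mu$, unblocking rate $\mu^*$ and entering intensity $\lambda$. We prove that the critical exponent is $s=d$. For $s\ge d$, including nearest-neighbour steps, the stationary throughput per channel tends to $\min(\lambda,N\mu^*)$ as $N_c\to\infty$, whatever the value of $\mu$. This is the lowest limit possible for a rule that rejects particles only when all channels are blocked. For $s<d$ and any fixed $\lambda$, the rejected fraction is exponentially small in $N_c$ provided that $\mu$ is large enough. When $\lambda>N\mu^*$ and $\mu$ is large enough, the mean time for an empty bundle to block completely is exponentially large for $s<d$, diverges subexponentially for $s=d$, and stays bounded for $s>d$.

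## 1. Introduction

A channel that clogs when it holds too many particles delivers its output in two ways. Some particles cross while it is open, and the others are flushed out when a blockage clears. If blockages are long, an efficient channel relies almost entirely on the first mechanism. In a bundle, each blockage adds to the load on other channels, so it matters where the displaced flux goes.

The same issue is familiar for fibre bundles, whose strength depends on whether the load of a broken fibre is shared globally or locally [1]. Hidalgo *et al.* [2] interpolated between these rules with a power-law kernel and observed a crossover numerically. Loss networks add recovery to this picture, and their mean-field versions can have both a free and a congested metastable state [3, 4].

Models of blockage at a fixed particle number were introduced by Gabrielli *et al.* [5], and were extended to bundles with permanent blockage by Barré and Talbot [6]. Markovian models with temporary blockage were studied for one channel in [7] and for bundles by Barré, Page, Talbot and Viot [8]. The latter authors solved bundles of up to four channels with $N=2$, and found that coupling improves the throughput at every intensity when $\mu^*/\mu>1/4$. Later simulations with deterministic transit and blockage times showed an abrupt onset of jamming [9]. All these bundles share the flux equally. To our knowledge, the range of sharing has not been considered.

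In this article we give the Markovian bundle of [8] a geometry and find the critical range, in every dimension and for every threshold $N\ge2$. If the deflection kernel decays at least as fast as $r^{-d}$, a large bundle conveys at most $N\mu^*$ per channel in the stationary state, however fast its open channels are (Theorem 1). If it decays more slowly, any given intensity can be conveyed by making the open channels fast enough (Theorem 2).

Several ideas are borrowed. The deflection rule is that of internal diffusion-limited aggregation [10], which Gravner and Quastel [11] related to the Stefan problem. Our Lyapunov function is a discrete $H^{-1}$ norm, a standard tool for that problem [12]. Growth from rare seeds follows the pattern of bootstrap percolation [13]. The main new step is Lemma 2. It shows that a large, nearly blocked ball or slab becomes more completely blocked right up to its boundary, whatever happens outside it.

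## 2. Model

The channels are the sites of the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, so that $N_c=L^d$. A channel is blocked when it holds $N\ge2$ particles and is open otherwise. As in [8], a non-empty open channel loses one particle at rate $\mu>0$, and a blocked channel releases all its particles at rate $\mu^*>0$.

Particles arrive at each site as a Poisson process of intensity $\lambda$, and $\Lambda=N_c\lambda$. A particle enters the first open channel visited by an instantaneous random walk started at its arrival site. The transition matrix is

$$
P(x,y)=\frac{|x-y|^{-s}}{Z}\quad(y\ne x),\qquad Z=\sum_{z\in\mathbb T\setminus\{0\}}|z|^{-s},
$$

where $|\cdot|$ is the Euclidean distance on the torus and $0\le s\le\infty$. The value $s=\infty$ denotes the nearest-neighbour walk. A particle is rejected only if all channels are blocked.

Let $m$ be the number of open channels. For $s=0$ each of them receives the intensity $\Lambda/m$, which is the model of [8]. For $d=1$ and $s=\infty$, a blocked interval sends half of its flux to each end, which is the usual local sharing rule.

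We describe the state by the numbers of free places $w(x)\in\{0,\dots,N\}$, so that $w(x)=0$ means that $x$ is blocked. Put $W=\sum_xw(x)$, and note that $m\le W$. Let $t_b$ be the first time at which $W=0$, and let $\bar t$ be the maximum of $\mathbb E\,t_b$ over initial states. Since $W=0$ can be reached from every state, the stationary law is unique. We denote its expectation by $\mathbb E_\pi$ and its probability of $W=0$ by $\pi_b$.

Balancing the entering and exiting fluxes gives the throughput

$$
J=\Lambda(1-\pi_b)=N\mu^*\,\mathbb E_\pi[N_c-m]+\mu\,\mathbb E_\pi\#\{x:0<w(x)<N\}. \tag{1}
$$

We write $\mathcal L$ for the generator. The parameters $d,s,N,\mu,\mu^*$ are fixed as $L\to\infty$, and $c,C$ denote positive constants that do not depend on $L$.

**A lower bound for every sharing rule.** Let $z=e^{-1/\sqrt{N_c}}$. At least $N_c-W$ channels are blocked, so

$$
\mathcal Lz^W\le\Lambda(z^{-1}-1)z^W\mathbf 1_{W>0}-\mu^*(N_c-W)(1-z^N)z^W .
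$$

The left side has stationary mean zero. Dividing by $z^{-1}-1$ and writing $\sigma=z+\dots+z^N$, we obtain

$$
\Lambda\pi_b\le(\Lambda-\mu^*N_c\sigma)_++\mu^*\sigma\,\mathbb E_\pi[Wz^W].
$$

Since $N-N^2/\sqrt{N_c}\le\sigma\le N$ and $Wz^W\le\sqrt{N_c}$, it follows that

$$
\frac J{N_c}\ge\min(\lambda,N\mu^*)-\frac{2N^2\mu^*}{\sqrt{N_c}}. \tag{2}
$$

This argument does not depend on how the open channel is selected.

## 3. Stability of a jam

In this section and the next we fix $\lambda_0>N\mu^*$ and put $\nu=\lambda_0-N\mu^*$. All estimates are uniform in $\lambda\ge\lambda_0$.

### 3.1. The whole bundle

**Lemma 1.** *Let $\delta_*=\nu/(2\mu)$.*

*(i) There is a constant $t_1$ such that $\mathbb P(t_b\le t_1)\to1$ as $L\to\infty$, uniformly over initial states with $W\le\delta_*N_c/2$.*

*(ii) If $\bar t\le e^{o(N_c)}$, then $\mathbb E_\pi W\le C$.*

*Proof.* Let $F=e^{\theta W}$. For $0<W\le\delta_*N_c$,

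$$
\frac{\mathcal LF}{F}\le N_c\left[\mu^*(e^{\theta N}-1)+\mu\delta_*(e^\theta-1)-\lambda_0(1-e^{-\theta})\right].
$$

The bracket is $-\nu\theta/2+O(\theta^2)$. Fix $\theta>0$ so that it equals some $-\gamma<0$. Let $\tau$ be the first time at which $W=0$ or $W>\delta_*N_c$, and let $F_0$ be the initial value of $F$. Dynkin's formula gives

$$
\mathbb P(W_\tau>0)\le F_0e^{-\theta\delta_*N_c},\qquad
\mathbb P(\tau>t)\le F_0e^{-\gamma N_ct},\qquad
\mathbb E\!\int_0^\tau\! F\,dt\le\frac{F_0}{\gamma N_c}.
$$

The first two bounds prove (i) with $t_1=\theta\delta_*/\gamma$.

For (ii), divide time into cycles between successive entrances to $W=0$. A cycle starts with a wait of mean $1/(\mu^*N_c)$, after which $W=N$. Using $W\le F/\theta$ before $\tau$ and $W\le NN_c$ afterwards, the renewal-reward formula gives

$$
\mathbb E_\pi W\le\mu^*N_c\,e^{\theta N}\left[\frac1{\theta\gamma N_c}+e^{-\theta\delta_*N_c}NN_c\,\bar t\right],
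$$

which is bounded. ∎

### 3.2. Part of the bundle

A *domain* is a set $D\subset\mathbb T$, together with a scale $T\ge1$ and a symmetric matrix $K$ on $D\times D$ such that $0\le K\le P$ entrywise. In our applications $K$ describes a walk that is killed on leaving $D$, and $T$ is its typical lifetime. Define

$$
G=\sum_{i\ge0}K^i,\qquad u=G\mathbf 1,\qquad u_k=\sum_{i<k}K^i\mathbf 1 .
$$

Thus $u(x)$ is the mean lifetime from $x$, and $u_k(x)$ is the mean of the lifetime truncated at $k$.

We call a family of domains *regular* if $u\le C_0T$ for a constant $C_0$, and if the following holds. For every $\varepsilon>0$ there are constants $b,M>0$ and integers $k=k(D)\le\varepsilon T$ such that, as $|D|\to\infty$:

- **(R1)** $u\ge bT$ except on at most $\varepsilon|D|$ sites;
- **(R2)** $\sum_{x\in D}\big(u_k(x)-\varepsilon u(x)\big)_+=o(T|D|)$;
- **(R3)** $K^k\mathbf 1_A\le\varepsilon+M|A|/|D|$ for every $A\subset D$.

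Condition (R2) says that the mean lifetime is dominated by long walks, even for starting points near the boundary. Write $\bar w=|D|^{-1}\sum_{x\in D}w(x)$.

**Lemma 2.** *For a regular family there is $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there are $t_0,\gamma>0$ such that, for all large $|D|$ and every initial state with $\bar w\le2\delta$,*

$$
\mathbb P\big(\bar w>\delta\text{ at time }t_0\big)\le e^{-\gamma|D|}.
$$

*The initial state outside $D$ is arbitrary.*

*Proof.* With scalar products taken over $D$, put

$$
\psi=\frac{Gw}{T},\qquad H=\langle w,\psi\rangle,\qquad \Psi=\langle\mathbf 1,\psi\rangle=\frac{\langle w,u\rangle}{T}.
$$

Extend $\psi$ and $G$ by zero outside $D$. Note that $0\le\psi\le NC_0$. All error terms below are uniform in $w$.

*Step 1: static estimates.* The matrix $G=(I-K)^{-1}$ is positive definite, so the Cauchy–Schwarz inequality gives $\Psi^2\le C_0|D|H$. By (R1), $\Psi\ge b|D|(\bar w-N\varepsilon)$. Hence

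$$
\frac H{|D|}\le NC_0\bar w,\qquad \bar w\le N\varepsilon+\frac1b\sqrt{\frac{C_0H}{|D|}}. \tag{3}
$$

Since $\varepsilon$ is arbitrary, we can force $\bar w$ to be as small as we wish by requiring $H/|D|$ to be small.

Next write $G=\sum_{i<k}K^i+K^kG$. By symmetry and (R3),

$$
G(x,x)\le k+\langle K^k\mathbf 1_x,G\mathbf 1_x\rangle\le\varepsilon T+(\varepsilon+M/|D|)C_0T .
$$

Thus $\max_xG(x,x)=o(T)$. The same decomposition gives $TH\le N\langle w,u_k\rangle+\langle K^kw,Gw\rangle$. Apply (R2) to the first term. Apply (R3) to the second, taking for $A$ the open sites of $D$, so that $w\le N\mathbf 1_A$ and $|A|\le\bar w|D|$. We obtain

$$
H\le N(2\varepsilon+M\bar w)\Psi+o(|D|).
$$

Choose $\varepsilon$ with $2N\varepsilon\le\nu/(4\mu)$. By (3), applied with a smaller $\varepsilon$, there is $a_0>0$ such that $NM\bar w\le\nu/(4\mu)$ on the set $\mathcal U=\{H\le a_0|D|\}$. Therefore

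$$
2\mu H\le\nu\Psi+o(|D|)\quad\text{on }\mathcal U. \tag{4}
$$

Set $\delta_0=a_0/(4NC_0)$, so that initially $H\le a_0|D|/2$. Given $\delta$, use (3) to choose $a\in(0,a_0/2]$ such that $H\le2a|D|$ implies $\bar w\le\delta$.

*Step 2: drift.* Let $\mathcal L_0$ be the generator that keeps only the exits and releases in $D$ and the arrivals that start in $D$, the latter at rate $\lambda_0$ per site. Its total rate is at most $C|D|$. Changing $w(y)$ by $v$ changes $H$ by

$$
2v\psi(y)+v^2G(y,y)/T=2v\psi(y)+o(1),
$$

so the jumps of $H$ are bounded.

At a blocked site of $D$ we have $\psi=K\psi\le P\psi$. Outside $D$ we have $\psi=0\le P\psi$. Hence $\psi$ is a submartingale along the walk of a particle until it finds an open site $Y$, and

$$
\mathbb E_x\psi(Y)\ge\psi(x).
$$

Up to $o(|D|)$, arrivals therefore contribute at most $-2\lambda_0\Psi$ to $\mathcal L_0H$. This is also true when no site is open, because then $\psi=0$. Releases contribute at most $2N\mu^*\Psi$. Exits occur only where $w\ge1$, so they contribute at most $2\mu H$. By (4),

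$$
\mathcal L_0H\le-2\nu\Psi+2\mu H+o(|D|)\le-2\mu H+o(|D|)\quad\text{on }\mathcal U. \tag{5}
$$

*Step 3: fluctuations.* Let $F=e^{\theta H}$ with $0<\theta\le1$. This function is non-decreasing in every $w(x)$, so the arrivals omitted from $\mathcal L_0$ cannot increase it. Thus

$$
\mathcal LF\le\mathcal L_0F\le(\theta\mathcal L_0H+C\theta^2|D|)F .
$$

Fix $\theta$ with $C\theta\le\mu a/2$ and put $\Gamma=\theta\mu a|D|$. For large $|D|$, (5) gives

$$
\mathcal LF\le\theta\mu(a|D|-2H)F\le-\Gamma F+2\Gamma e^{\theta a|D|}\quad\text{on }\mathcal U .
$$

Let $\tau$ be the exit time from $\mathcal U$, and take $t_0=a_0/(\mu a)$. Dynkin's formula, applied to $F$ and to $e^{\Gamma t}F$, yields

$$
\mathbb P(\tau\le t_0)\le e^{-\theta a_0|D|}\left(e^{\theta a_0|D|/2}+2\Gamma t_0e^{\theta a|D|}\right),
\qquad
\mathbb E[F_{t_0};\tau>t_0]\le3e^{\theta a|D|}.
$$

By Markov's inequality, the probability that $H>2a|D|$ at time $t_0$ is exponentially small in $|D|$. The choice of $a$ completes the proof. ∎

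## 4. Short-range models

**Theorem 1.** *Let $d\le s\le\infty$ and $\lambda_0>N\mu^*$. Uniformly in $\lambda\ge\lambda_0$, as $L\to\infty$,*

$$
\bar t\le C\quad(s>d),\qquad \bar t\le e^{o(N_c)}\quad(s=d), \tag{6}
$$

*and the stationary state satisfies*

$$
\mathbb E_\pi m\le C,\qquad |J-NN_c\mu^*|\le C. \tag{7}
$$

*Moreover, uniformly in $\lambda>0$,*

$$
\frac J{N_c}\longrightarrow\min(\lambda,N\mu^*). \tag{8}
$$

It suffices to prove (6). Lemma 1(ii) and (1) then give (7). The limit (8) follows from (2), (7) and $J\le\Lambda$ on letting $\lambda_0\downarrow N\mu^*$. We use two observations.

**Seeding.** Construct the process from independent arrival, exit and release clocks at each site. Call a site *hit* if, during $[0,1]$, at least $N$ particles arrive there and its other two clocks do not ring. A hit site is blocked at time 1, whatever else happens. Sites are hit independently, each with probability at least some $q>0$.

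**Growth.** Let $D_0\subset D_1\subset\cdots$ be large members of a regular family, with $|D_{i+1}|\le(1+\delta/N)|D_i|$ and $\delta\le\delta_0$. If $\bar w\le\delta$ on $D_i$, then $\bar w\le2\delta$ on $D_{i+1}$. Suppose that $D_0$ is initially blocked. Lemma 2 and the Markov property give

$$
\mathbb P(\bar w\le\delta\text{ on }D_n\text{ at time }nt_0)\ge1-\sum_{i=1}^ne^{-\gamma|D_i|}. \tag{9}
$$

### 4.1. $s>d$

Let $S_i$ be the walk on $\mathbb Z^d$ with step law $p(z)\propto|z|^{-s}$. We take

$$
D=\{x:|x|<R\},\qquad K(x,y)=p(y-x),
$$

with $R$ large and $L>4R$. Then $K\le P$, because the normalizing sum is no larger on the torus than on $\mathbb Z^d$. Put $\alpha=\min(2,s-d)$ and $T=R^\alpha$, except that $T=R^2/\log R$ if $s=d+2$.

The law $p$ is in the domain of attraction of the isotropic $\alpha$-stable law. We use four classical facts.

1. The process $S_{\lfloor tT\rfloor}/R$ converges in the Skorokhod topology to an isotropic $\alpha$-stable process $X_t$, which is a Brownian motion if $\alpha=2$ [14, 15].
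2. For fixed $t>0$, the local limit theorem gives $\max_z\mathbb P(S_{\lfloor tT\rfloor}=z)=O(R^{-d})$ [14].
3. The mean exit time of $v+X$ from the ball of radius $r>|v|$ is $c_1(r^2-|v|^2)^{\alpha/2}$, with $c_1>0$ [16].
4. For a unit vector $e$ and $h,t>0$, we have $\mathbb P(\sup_{t'\le t}e\cdot X_{t'}\le h)\le Ch^{\alpha/2}t^{-1/2}$. This follows from [17] by scaling, or from the reflection principle if $\alpha=2$.

**Balls are regular.** By fact 1, the probability of a displacement greater than $2R$ in $\lfloor T\rfloor$ steps is bounded below. Hence $u\le C_0T$.

Let $k=\lfloor tT\rfloor$ and let $x_R/R\to v$ with $|v|<1$. Put $X^*_t=\sup_{t'\le t}|v+X_{t'}|$. For each fixed time, fact 1 gives convergence in law of the corresponding maximum for the walk. Fatou's lemma and fact 3, with $r\uparrow1$, give

$$
\liminf\frac{u(x_R)}T\ge\int_0^\infty\mathbb P(X^*_{t'}<1)\,dt'\ge c_1(1-|v|)^{\alpha/2}.
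$$

Fact 4, with $e$ in the direction of $v$, gives

$$
\limsup\frac{u_k(x_R)}T\le\int_0^t\mathbb P(X^*_{t'}\le1)\,dt'\le C\sqrt t\,(1-|v|)^{\alpha/2}.
$$

Choose $t\le\varepsilon$ with $C\sqrt t\le\varepsilon c_1$. Write the sums over $D$ as integrals over $v$. Bounded convergence then gives (R2), and also (R1) with $b$ small enough. Condition (R3) follows from fact 2.

**The blocking time is bounded.** Fix $\delta\le\delta_0$ with $(3^d+2N)\delta\le\delta_*/4$. Let $D_i$ have radius $R_i=(1+\eta)^iR_0$, where $\eta>0$ and $(1+\eta)^d<1+\delta/N$. Take $R_0$ so large that (9) applies and $\sum_{i\ge1}e^{-\gamma|D_i|}\le\delta$.

Disjoint balls are hit independently. There is therefore a radius $R'$ such that, for any given site $x$, with probability at least $1-\delta$ some translate of $D_0$ centred within $R'$ of $x$ consists of hit sites. Choose $n$ with $R_n\ge2R'$, and put $t_2=1+nt_0$. None of these choices depends on $L$.

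Apply (9) from time 1 to such a seed. With probability at least $1-2\delta$, the open ball of radius $R_n/2$ about $x$ has at most $\delta|D_n|$ free places at time $t_2$. This ball has at least $3^{-d}|D_n|$ sites. Taking expectations and summing over $x$ gives

$$
\mathbb E\,W_{t_2}\le(3^d+2N)\delta N_c\le\delta_*N_c/4 .
$$

By Markov's inequality and Lemma 1(i), $\mathbb P(t_b\le t_1+t_2)\ge1/4$ from every initial state once $L$ is large. Hence $\bar t\le4(t_1+t_2)$.

### 4.2. $s=d$

Here we use a seed that fills a small fraction of the torus. Represent a step by a vector $\xi\in[-L/2,L/2]^d$, choosing the sign of any coordinate $\pm L/2$ by a fair coin. Put $T=Z$, which is of order $\log L$. Comparing sums with integrals gives

$$
\mathbb P(|\xi_1|\ge L/4)\ge\frac cT,\qquad
\mathbb E|\xi_1|\le\frac{C_1L}T,\qquad
\mathbb P(|\xi|\ge\eta L)\ge\frac{c\log(1/\eta)}T \tag{10}
$$

for each fixed $\eta\in(0,1/4]$ and large $L$, with constants independent of $\eta$.

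Fix $\beta\in(0,1)$ and consider the slabs $D=\{1\le x_1\le\ell\}$, with integer $\ell\in[\beta L,L]$. The matrix $K$ kills a step whenever $x_1+\xi_1$, computed in $\mathbb Z$, lies outside $[1,\ell]$. It is symmetric and $K\le P$.

**Slabs are regular.** By (10), with probability bounded below, at least four of the first $\lceil T\rceil$ steps have $|\xi_1|\ge L/4$. Given this, with probability at least $1/32$ the first four such increments are positive and the remaining increments have a non-negative sum. The walk is then killed, so $u\le C_0T$.

By (10) and Markov's inequality,

$$
\mathbb P(\text{the sum of }|\xi_1|\text{ over }i\text{ steps is at most }h)\ge\tfrac12
\quad\text{for } i\le\frac{hT}{2C_1L}. \tag{11}
$$

Taking $h=\varepsilon\ell/4$ gives $u\ge\varepsilon\beta T/(16C_1)$ at distance at least $h$ from both faces. This proves (R1).

For (R2) we split paths at the first time they attain their minimum, as in classical fluctuation theory [18, Ch. XII]. Let $S_i$ now be the first coordinate of the walk, taken in $\mathbb Z$. By symmetry we may assume $x_1\le(\ell+1)/2$. Put $h=\lfloor(\ell-1)/2\rfloor$ and

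$$
U=\sum_{i<k}\mathbb P_{x_1}\big(S_0,\dots,S_i\in[1,\ell],\ S_i<S_{i'}\text{ for all }i'<i\big),
$$

$$
Q=\sum_{i<k}\mathbb P_0(S_0,\dots,S_i\ge0),\qquad
V=\sum_{i\ge0}\mathbb P_0(S_0,\dots,S_i\in[0,h]).
$$

Splitting a surviving path gives $u_k(x)\le UQ$. Conversely, a path counted in $U$, followed by one counted in $V$, stays in $[1,\ell]$. Different pairs give different paths, so $u(x)\ge UV$.

By time reversal and symmetry, the probability of a strict new minimum at time $i$ is $\mathbb P_0(S_1,\dots,S_i>0)$. This is at least $\mathbb P_0(S_0,\dots,S_i\ge0)/(2d)$, because $\mathbb P(\xi_1>0)\ge1/(2d)$. Splitting all paths of fewer than $2k$ steps therefore gives $Q^2/(2d)\le2k$.

Finally, split the paths whose maximum and minimum differ by at most $h$, and reverse the first part. Together with (11), this gives

$$
V^2\ge\sum_{i\ge0}\mathbb P_0\Big(\max_{i'\le i}S_{i'}-\min_{i'\le i}S_{i'}\le h\Big)\ge\frac{hT}{4C_1L}.
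$$

Hence $u_k/u\le Q/V\le C\sqrt{k/(\beta T)}$ at every site. Condition (R2) follows with $k=\lfloor tT\rfloor$ and $t\le\varepsilon$ small enough.

For (R3), use (10) to choose $\eta$ so that, with probability at least $1-\varepsilon$, one of the first $k$ steps has length at least $\eta L$. Conditioned on being that long, a step gives probability at most $M/L^d$ to each site, where $M$ depends on $\eta$. Conditioning on the index of the first long step and on all the other steps proves (R3).

**The blocking time is subexponential.** Fix $\delta\le\min(\delta_0,\delta_*/2)$. With probability at least $q^{2\beta N_c}$, the slab of width $\ell_0=\lceil\beta L\rceil$ is blocked at time 1. The widths

$$
\ell_{i+1}=\min\big(L,\lfloor(1+\delta/N)\ell_i\rfloor\big)
$$

reach $L$ in a bounded number of steps. By (9) and Lemma 1(i), the whole bundle then blocks within a bounded time, with probability tending to one. This holds from every initial state, so $\bar t\le C_\beta\,q^{-2\beta N_c}$ for large $L$. Since $\beta$ is arbitrary, $\bar t\le e^{o(N_c)}$. This completes the proof of Theorem 1. ∎

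## 5. Long-range models

The natural scale of intensity for a fast channel is

$$
\lambda_*=\mu^{1-1/N}(\mu^*)^{1/N}.
$$

**Theorem 2.** *Let $0\le s\le d$ and $\mu^*\le\mu$. There is $\kappa=\kappa(s,d)\in(0,1]$ such that the following holds for every fixed $\lambda$ with*

$$
\lambda\log_2(2+2\lambda/\mu^*)\le\kappa\lambda_* . \tag{12}
$$

*(i) If $s<d$, then $J\ge\Lambda(1-2^{-N_c/3})$ for large $L$. An initially empty bundle has $t_b>2^{N_c/2}/\mu^*$ with probability tending to one.*

*(ii) If $s=d$, an initially empty bundle has $t_b>e^{\sqrt{N_c}}/\mu^*$ with probability tending to one.*

For given $\lambda$ and $\mu^*$, condition (12) holds as soon as $\mu$ is large enough. The proof uses two estimates.

**Intensity at an open channel.** Suppose that a step from any blocked site reaches an open site with probability at least $\chi\in(0,1]$. Since $P$ is symmetric, reversing paths shows that an open site $y$ receives the intensity

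$$
\lambda\sum_{i\ge0}\mathbb P_y(\text{the first }i\text{ steps land on blocked sites})\le\lambda\Big(1+\frac1\chi\Big)\le\frac{2\lambda}\chi. \tag{13}
$$

**A Lyapunov function for free flow.** Put $r=\lambda_*/(10\mu)\le1/10$. Define $\zeta_0=1$ and $\zeta_{i+1}=\zeta_i+r^{N-1-i}$ for $0\le i<N$. Then $\zeta_i\le10/9$ for $i<N$, while $\rho=\zeta_N\ge2$. Given weights $\omega(y)\in[0,1]$ with sum $\Omega$, let

$$
F=\prod_y\zeta_{N-w(y)}^{\,\omega(y)} .
$$

We claim that, in any state where each open channel receives an intensity at most $\lambda_*/10=\mu r$,

$$
\mathcal LF\le\mu^*\Omega\,\rho^{\Omega/3}. \tag{14}
$$

Indeed, $v^\omega-1\le\omega(v-1)$ for $v>0$. Hence $\mathcal LF/F$ is at most the weighted sum of the relative drifts $\mathcal L\zeta/\zeta$ of the individual channels. These are bounded above by:

- $\mu r^N\le\mu^*/10$ for an empty channel;
- $0$ for a channel with $0<i<N$ particles, since $\mu r\cdot r^{N-1-i}-\mu r^{N-i}=0$;
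- $\mu^*(1/\rho-1)\le-\mu^*/2$ for a blocked channel.

Thus $\mathcal LF\le0$ if the blocked channels have total weight at least $\Omega/6$. Otherwise $F\le\rho^{\Omega/6}(10/9)^\Omega\le\rho^{\Omega/3}$, and (14) follows.

### 5.1. $s<d$

Since $Z\le CL^{d-s}$, there is $\vartheta=\vartheta(s,d)\in(0,1]$ such that $P(x,y)\ge\vartheta/N_c$ for all $x\ne y$. Set

$$
\kappa=\frac\vartheta{240},\qquad g=\log_2(2+2\lambda/\mu^*),\qquad\varepsilon=\frac1{12g}\le\frac1{12}.
$$

While $m\ge\varepsilon N_c$, (12) and (13) bound all intensities by $\lambda_*/10$. Take $\omega\equiv1$, and note that $F\ge\rho^{(1-\varepsilon)N_c}$ whenever $m<\varepsilon N_c$.

Start from a state with at least $2\varepsilon N_c$ empty channels, so that $F\le\rho^{(1-2\varepsilon)N_c}$. Apply Dynkin's formula and (14) up to the first time at which $m<\varepsilon N_c$. This gives

$$
\mathbb P(t_b\le t)\le\rho^{-\varepsilon N_c}+\mu^*tN_c\,\rho^{-7N_c/12}.
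$$

The right side tends to zero for $t=2^{N_c/2}/\mu^*$, which proves the assertion about $t_b$.

Now start from the fully blocked state. As long as all open channels are empty and $m\le N_c/2$, the next transition is a release with probability at least $\mu^*/(2\mu^*+2\lambda)=2^{-g}$. The first $\lceil2\varepsilon N_c\rceil$ transitions are therefore all releases with probability at least $2^{-N_c/6-g}$.

For large $L$, the mean cycle length is thus at least $2^{N_c/3-g-1}/\mu^*$. The mean time spent fully blocked in a cycle is $1/(\mu^*N_c)$. Hence $\pi_b\le2^{-N_c/3}$ for large $L$, which proves (i).

### 5.2. $s=d$

Take $\kappa=1/120$. For each site $x$ use the weights

$$
\omega_x(y)=\min\big(1,\sqrt{N_c}\,|x-y|^{-d}\big)\quad(y\ne x),\qquad\omega_x(x)=0,
$$

and call the resulting function $F_x$. The sites with $|z|\ge\sqrt L$ contribute asymptotically half of $Z$. For large $L$ we therefore have $\Omega\ge\sqrt{N_c}\,Z/3$, and consequently $P(x,y)\ge\omega_x(y)/(3\Omega)$.

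Let $\tau\le t_b$ be the first time at which, for some $x$, the blocked sites have $\omega_x$-weight greater than $\Omega/2$. Before $\tau$, (13) holds with $\chi=1/6$, so all intensities are at most $12\lambda\le\lambda_*/10$. At time $\tau$, some $F_x$ is at least $\rho^{\Omega/2}$. Summing (14) over $x$ and starting from the empty bundle gives

$$
\mathbb P(t_b\le t)\le N_c\big(1+\mu^*t\,\Omega\rho^{\Omega/3}\big)\rho^{-\Omega/2}.
$$

Since $\Omega/\sqrt{N_c}\to\infty$, this tends to zero for $t=e^{\sqrt{N_c}}/\mu^*$. ∎

## 6. Optimized transport

**Short-range versus long-range sharing.** Define the capacity per channel by

$$
\mathcal C(s)=\liminf_{L\to\infty}\ \sup_{\lambda>0}\frac J{N_c}.
$$

For $\mu\ge\mu^*$, Theorems 1 and 2 give

$$
\mathcal C(s)=N\mu^*\quad(s\ge d),\qquad
\mathcal C(s)\ge\frac{\kappa\,\mu^{1-1/N}(\mu^*)^{1/N}}{\log_2(2+2\mu/\mu^*)}\quad(s<d).
$$

The capacity therefore grows without bound as $\mu\to\infty$ if and only if $s<d$. For $s\ge d$ and fixed $\lambda>N\mu^*$, (7) shows more: the total flux leaving through open channels stays bounded, however many channels are added.

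**Locally coupled versus independent channels.** An isolated channel has throughput [8]

$$
j(\lambda)=\frac{\lambda\mu^*\Sigma}{\lambda+\mu^*\Sigma},\qquad
\Sigma=\sum_{i=0}^{N-1}(N-i)\Big(\frac\mu\lambda\Big)^i .
$$

For $s\ge d$, the gain from coupling, $\Delta J=J-N_cj(\lambda)$, satisfies

$$
\frac{\Delta J}{N_c}\longrightarrow\min(\lambda,N\mu^*)-j(\lambda).
$$

For $N=2$ this limit is negative exactly when

$$
\mu^*<\frac\mu4\quad\text{and}\quad\lambda>\frac{2\mu\mu^*}{\mu-4\mu^*}.
$$

The ratio $1/4$ found in [8] thus reappears, now with an explicit crossing intensity.

The loss can be arbitrarily large. At $\lambda=\lambda_*$ we have $\mu^*\Sigma\ge\lambda_*$, so $j\ge\lambda_*/2$. In the limit of a large bundle, the ratio of the independent to the locally coupled throughput is then at least $(\mu/\mu^*)^{1-1/N}/(2N)$.

## 7. Summary

We have determined how far the flux of a blocked channel must be spread in a Markovian bundle with power-law deflection. Fix $\lambda>N\mu^*$ and take $\mu\ge\mu^*$ large enough for (12) to hold. There are then three regimes as $N_c\to\infty$.

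| Range | Limit of $J/N_c$ | Mean time for an empty bundle to block |
|---|---|---|
| $s<d$ | $\lambda$ | at least $e^{cN_c}$ |
| $s=d$ | $N\mu^*$ | between $ce^{\sqrt{N_c}}$ and $e^{o(N_c)}$ |
| $s>d$ | $N\mu^*$ | bounded |

The limit $N\mu^*$ and the upper bounds on the blocking time hold for every $\mu$. A blocked region receives $\lambda$ per channel and flushes only $N\mu^*$. For $s\ge d$, the excess from a large enough region overloads the channels at its edge, and the region grows.

The constants in Theorem 1 may be very large when $\mu\gg\lambda$, and we have not estimated the bundle size at which the limit becomes visible. The proofs also use exponential holding times and an unlimited number of deflections. Deterministic blockage times, and particles that are rejected after a few attempts, are natural next cases.

## References

[1] D. G. Harlow and S. L. Phoenix, *J. Compos. Mater.* **12** (1978) 195.

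[2] R. C. Hidalgo, Y. Moreno, F. Kun and H. J. Herrmann, Fracture model with variable range of interaction, *Phys. Rev. E* **65** (2002) 046148.

[3] N. Antunes, C. Fricker, P. Robert and D. Tibi, Stochastic networks with multiple stable points, *Ann. Probab.* **36** (2008) 255.

[4] S. Olesker-Taylor, Metastability in loss networks with dynamic alternative routing, arXiv:2008.08691.

[5] A. Gabrielli, J. Talbot and P. Viot, Non-Markovian models of blocking in concurrent and countercurrent flows, *Phys. Rev. Lett.* **110** (2013) 170601.

[6] C. Barré and J. Talbot, Cascading blockages in channel bundles, *Phys. Rev. E* **92** (2015) 052141.

[7] G. Page, J. Resing, P. Viot and J. Talbot, Optimizing the throughput of particulate streams subject to blocking, arXiv:1803.04406.

[8] C. Barré, G. Page, J. Talbot and P. Viot, Stochastic models of multi-channel particulate transport with blockage, arXiv:1803.09629.

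[9] C. Barré, G. Page, J. Talbot and P. Viot, Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels, arXiv:1902.01725.

[10] G. F. Lawler, M. Bramson and D. Griffeath, Internal diffusion limited aggregation, *Ann. Probab.* **20** (1992) 2117.

[11] J. Gravner and J. Quastel, Internal DLA and the Stefan problem, *Ann. Probab.* **28** (2000) 1528.

[12] H. Brezis, in *Contributions to Nonlinear Functional Analysis*, ed. E. H. Zarantonello (Academic Press, 1971), p. 101.

[13] M. Aizenman and J. L. Lebowitz, Metastability effects in bootstrap percolation, *J. Phys. A* **21** (1988) 3801.

[14] E. L. Rvačeva, On domains of attraction of multi-dimensional distributions, *Select. Transl. Math. Statist. Probab.* **2** (1962) 183.

[15] A. V. Skorokhod, Limit theorems for stochastic processes with independent increments, *Theory Probab. Appl.* **2** (1957) 138.

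[16] R. K. Getoor, First passage times for symmetric stable processes in space, *Trans. Amer. Math. Soc.* **101** (1961) 75.

[17] N. H. Bingham, Maxima of sums of random variables and suprema of stable processes, *Z. Wahrsch. Verw. Gebiete* **26** (1973) 273.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edn (Wiley, 1971).
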